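\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\hR}{\widehat R}
\newcommand{\hG}{\widehat G}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Few-Shot Multi-Task Reinforcement Learning with Noisy Low-Rank Rewards: A Quadratic Reward-Free Stage Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $T$ episodic Markov decision processes that share unknown transitions on $S$ states and $A$ actions, and whose noisy rewards have mean matrices of rank at most $r$. Existing methods for low-rank rewards begin with reward-free exploration, which takes about $S^2A$ episodes. This looks wasteful, since one task with unknown rewards, or $T$ tasks with known rewards, can be solved with about $SA$ episodes. We prove that the cost is unavoidable when each task gives little feedback. At rank two, with $T=SA$ tasks that each reveal rewards in $S^{o(1)}$ episodes, every learner needs $S^{2-o(1)}A$ episodes to reach constant average accuracy. We match this bound with an algorithm that reaches average accuracy $\epsilon$ from $\tO((T+S^2A)/\epsilon^2)$ episodes, of which only $\tO((1+SA/T)/\epsilon^2)$ per task reveal rewards. Here $\tO$ hides logarithms and polynomial factors in $r$ and the horizon. The algorithm needs no incoherence, conditioning or coverage assumption. Finally, if all episodes are charged to the tasks and $A=2$, the number of tasks needed for a polylogarithmic cost per task lies between $S^{4/3}$ and $S^{3/2}$, up to logarithms. The additive rate $T+SA$ therefore cannot be attained with equal task budgets.
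\end{abstract}

\section{Introduction}
Many decision problems involve one environment and many objectives. A fleet of robots obeys one set of physical laws, and the users of a platform navigate one catalogue. Trajectories can then be pooled, but feedback about an objective comes only from its own task and is usually scarce. A low-rank model of the rewards offers the hope that a few episodes per task are enough.

Nagaraj et al.~\cite{nagaraj} and Guo and Moothedath~\cite{guo} pursue this idea in four stages: reward-free reinforcement learning (RL), design of an exploration policy, low-rank estimation, and planning. The aim of \cite{guo} is to succeed with $K$ episodes from each task, without incoherence or Gaussian features. With $S$ states and $A$ actions, the first stage alone takes about $S^2A$ episodes \cite{jin}, which is $S$ times the cost of solving one task. {\em Is this stage an artifact of the method, or is it the true price of learning from a few episodes per task?}

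We show that, for noisy rewards, it is the true price. When tasks disagree, their rewards can cancel on average, and the shared structure is visible only in correlations between visits made by the same task. A learner cannot return to a state at will. It must therefore find policies that concentrate on few states, and finding them can be almost as hard as learning the whole transition kernel.

We prove the following results.
\begin{itemize}
\item \textbf{A quadratic lower bound} (Theorem~\ref{thm:quad}). For every $\alpha>0$ there is $\alpha'>0$ such that a learner with $TK^2\le S^{1+\alpha'}A$ needs more than $S^{2-\alpha}A$ episodes in total. This holds at rank two and constant accuracy.
\item \textbf{A matching algorithm} (Theorem~\ref{thm:main}(a)). With $\tO((T+S^2A)/\epsilon^2)$ episodes in total, $K=\tO((1+SA/T)/\epsilon^2)$ suffices for arbitrary transitions and arbitrary bounded low-rank rewards. This $K$ is optimal in $T$, $SA$ and $\epsilon$. At $T=SA$ and constant accuracy, the total is optimal up to a factor $S^{o(1)}$.
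\item \textbf{Failure of the additive rate} (Theorems~\ref{thm:main}(b) and~\ref{thm:tasks}). Suppose every episode is charged to a task. Then about $(SA)^{3/2}$ tasks suffice for $\tO(1/\epsilon^2)$ episodes per task, and about $S^{4/3}$ are necessary when $A=2$.
\end{itemize}
These results concern sample complexity. The algorithm contains exhaustive searches, and its polynomial factors in the rank and horizon are large.

\noindent{\bf Organization:} Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:alg} describes the algorithm, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds and can be read directly after Section~\ref{sec:prob}. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}
\noindent{\bf Reinforcement learning with low-rank rewards:} For deterministic and incoherent tabular rewards, \cite{nagaraj} solves all tasks in polynomial time from $\tO(S^2A/\epsilon^2+(T+SA)/\epsilon)$ episodes, where the second term also scales with the incoherence. For linear features, \cite{nagaraj} and \cite{guo} avoid incoherence but need a policy with nearly isotropic features, and they keep the rewards deterministic. The sufficient per-task sample size in \cite{guo} is at least the feature dimension. The regret bounds of \cite{hu} allow noise but grow polynomially with the dimension for each task. Our upper bound removes these conditions in the tabular model, at the price of an average guarantee and exponential computation.

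\noindent{\bf Reward-free exploration:} The $\Omega(S^2A)$ bound of \cite{jin} requires the learner to handle exponentially many reward functions. For $T$ known rewards the cost is only about $SA\log T$ \cite{ucbzero,chenzhang}. Our lower bound has $SA$ tasks and only two distinct reward functions, so it has a different source. Separations between online and generative access are known for representation transfer \cite{agarwal} and agnostic RL \cite{jia}. The latter also exploits the difficulty of revisiting states, using a very large state space.

\noindent{\bf Low-rank estimation from partial observations:} Incoherence can be weakened by adaptive sampling \cite{ks}, or dropped if only most of the matrix is required \cite{kelner}. Principal component analysis (PCA) from few measurements per sample is studied in \cite{gonen,saad}, with sample sizes quadratic in the dimension in general. In these works the measurements are not constrained by unknown dynamics. We borrow exhaustive sparse PCA \cite{berthet}, the noisy power method \cite{hardt}, geometric resampling \cite{neu}, and the determinant potential of linear bandits \cite{abbasi}.

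\section{Problem Formulation}\label{sec:prob}
\subsection{Notations}
For $u,v\in\bR^T$ we use the normalized quantities $\ip uv=\frac1T\sum_tu_tv_t$, $\|u\|=\ip uu^{1/2}$ and $\|u\|_1=\frac1T\sum_t|u_t|\le\|u\|$. Coefficient vectors have the ordinary Euclidean norm $|c|$. For $U\in\bR^{T\times k}$ the adjoint is $U^*=U^\top/T$, and operator and Frobenius norms refer to these inner products. A number is \emph{dyadic} if it is an integer power of two. The symbol $\tO$ hides a fixed polynomial in $r$, $H$ and $\log(2SAHT/(\epsilon\delta))$.

\subsection{Multi-Task Reinforcement Learning}
There are $T$ Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. They share an unknown initial distribution and unknown step-dependent transitions. Let $Z$ be the set of state-action \emph{pairs}, and let $d=|Z|=SA$. When task $t$ visits $z$ at step $h$, it receives an independent reward in $[0,1]$ with mean $R_h(t,z)$. Policies may be mixtures of Markov policies. We write $V_t^\pi$ for the expected return of $\pi$ on task $t$, and $V_t^\star=\max_\pi V_t^\pi$.

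\begin{assumption}\label{as:rank}
Each $R_h\in[0,1]^{T\times Z}$ has rank at most $r$, and $r$ is known.
\end{assumption}

The linear model of \cite{guo} satisfies Assumption~\ref{as:rank}. Its feature dimension equals our $d$ when the features are canonical, as in the maze experiment of that paper.

\subsection{Learning Objective}
A \emph{labeled} episode is played on a chosen task and reveals the trajectory and the rewards. A \emph{reward-free} episode reveals only the trajectory. A learner has \emph{budget} $(K,N)$ if it plays at most $K$ labeled episodes on each task and at most $N$ episodes in total. Tasks and actions may be chosen adaptively. The learner outputs policies $\hat\pi_1,\dots,\hat\pi_T$, with error
\[
\Gap=\frac1T\sum_{t=1}^T\big(V_t^\star-V_t^{\hat\pi_t}\big).
\]
This is the regret criterion of \cite{guo}, per task and per episode. Without incoherence we must average over tasks: a reward matrix with a single nonzero entry has rank one, and locating that entry requires $K=\Omega(d)$.

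\section{Multi-Task Learning with Concentrated Exploration (MTL-CE)}\label{sec:alg}
MTL-CE splits the pairs into blocks on which policies can concentrate. A sparse PCA test on a few blocks finds a weak direction in the current estimation error. Each later step uses such a direction to identify more pairs with large error, and learns a policy that visits them together. This produces a stronger direction, and eventually one that is strong enough to improve the estimate.

For accuracy and confidence parameters $\epsilon,\delta\in(0,1)$ and a large absolute constant $C$, set
\[
\iota=\Big\lceil C\log\frac{2dHT}{\epsilon\delta}\Big\rceil,\quad \bar r=2r\iota,\quad \ell=r^2\iota^7,\quad \kappa=r^2\iota^8,\quad \epsilon_0=\frac{\epsilon}{3H}.
\]
Let $n$ be the least power of two with $n\ge\kappa^{14}/\epsilon_0^2$. There are two settings:
\[
\text{(a)}\ \ (L,D)=(S,d),\qquad\qquad \text{(b)}\ \ (L,D)=(\lceil\sqrt d\rceil,\ d\lceil\sqrt d\rceil).
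\]
In both, $d\le D\le dL$. We replace each task by $\lceil\kappa^{10}D/T\rceil$ copies, and at the end give it the uniform mixture of the policies of its copies. This preserves the rank and $\Gap$. From now on $T$ counts the copies, so $T\ge\kappa^{10}D$.

Stages 1--3 are run separately for each step $h$, which we drop from the notation. Let $\mu^\pi$ be the law of the pair at step $h$ under $\pi$, let $v(I)=\max_\pi\mu^\pi(I)$, and let $R_z\in[0,1]^T$ be column $z$ of $R$. We use four notions.
\begin{itemize}
\item A \emph{probe} is a triple $(\pi,J,p)$ with $\mu^\pi(z)\ge p$ for all $z\in J$. Its \emph{mass} is $p|J|\le1$. Lowering $p$ gives another probe.
\item An \emph{anchor} is a probe together with signs $x\in\{\pm1\}^J$.
\item The \emph{signal} of an anchor in a matrix $M\in\bR^{T\times Z}$ is $\sqrt{np/|J|}\sum_{z\in J}x_zM_z\in\bR^T$.
\item A \emph{reading} is an unbiased estimate of a signal, and a \emph{robust reading} is an estimate within distance $9$ of it (Lemma~\ref{lem:measure}).
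\end{itemize}
A \emph{level} is a dyadic $\beta\in[\epsilon_0/(2\kappa),1]$. A triple $(\beta,s,j)$ is \emph{admissible} if $\beta$ is a level, $1\le j\le s\le2d$ are dyadic, and $j/s\ge\kappa^{-1}\max\{1/L,1/\sqrt D\}$. For such a triple put
\[
\theta=j/s,\qquad \Delta=\kappa^4/\sqrt{n\beta},\qquad \omega=\kappa^4\sqrt\theta .
\]
The subroutines used in Algorithms~\ref{alg:main} and~\ref{alg:find} are constructed in Section~\ref{sec:prelim}. Each uses fresh episodes.

\begin{algorithm}[t]
\caption{MTL-CE}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Stages 1 and 2: Reward-free RL and exploration policies}
\State For each level $\beta$, build the family of blocks $\cP_\beta$ (Lemma~\ref{lem:blocks}). Let $\beta(z)$ be the largest level at which $z$ is covered by a block, if there is one.
\Statex \textbf{Stage 3: Reward estimation}
\State Start with an empty outer list of anchors.
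\Repeat
\State Let $W$ be the span of robust readings of the signals in $R$ of the listed anchors.
\State For each covered $z$, estimate the coordinates of $R_z$ along an orthonormal basis of $W$, each within $(\kappa n\beta(z))^{-1/2}$.\label{line:est}
\State Project the resulting vector onto the unit ball to obtain $\hR_z\in W$. Set $\hR_z=0$ for uncovered $z$.
\State Run \textsc{Find} on $E=R-\hR$. Append the returned anchor, if any.
\Until{\textsc{Find} returns nothing}
\Statex \textbf{Stage 4: Planning}
\State Clip every $\hR_h$ to $[0,1]$. Learn $\epsilon/3$-optimal policies for these $T$ known rewards (Proposition~\ref{prop:agnostic}).
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Find} (all signals are taken in $E=R-\hR$)}\label{alg:find}
\begin{algorithmic}[1]
\State Start with an empty inner list of anchors.
\For{$\ell$ rounds}
\State Read each listed anchor twice, and collect the readings as the columns of $\Sigma$ and $\Sigma'$.
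\State Let $\hG=(\Sigma^*\Sigma'+\Sigma'^*\Sigma)/2$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $c_i$. Put $\tau_i=\Sigma c_i$.
\State Draw uniformly an admissible $(\beta,s,j)$ and an index $i_0\in\{0,\dots,\bar r\}$. Call $i$ \emph{strong} if $\lambda_i\ge\theta$.
\State Skip the round if some $\|\tau_i\|>\kappa^2$, or if $i_0$ is neither $0$ nor a strong index.
\State Put $\lambda=\theta$ if $i_0=0$, and $\lambda=\lambda_{i_0}$ otherwise. Put $\phi=\min\{1,\kappa\lambda D/d\}$.
\State Keep each block of $\cP_\beta$ with size in $(s/2,s]$ independently with probability $\phi$.
\State Skip the round if the kept blocks contain more than $100\phi d$ pairs.
\State For kept $z$ and strong $i$, compute $\hat f_i(z)$ within $\Delta\sqrt\lambda/3$ of $f_i(z)=\ip{\tau_i}{E_z}$.
\If{$i_0=0$} \Comment{seed step}
\State Call $z$ \emph{quiet} if $|\hat f_i(z)|\le2\Delta\sqrt{\lambda_i}$ for all strong $i$.
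\State In each kept block $B$, apply \textsc{Test} with threshold $\omega$ to all anchors $(\pi_B,J,\beta/(\kappa s),x)$ where $J\subseteq B$ consists of $\lceil j/2\rceil$ quiet pairs. Propose one accepted anchor, if there is one.
\Else \Comment{growth step}
\State Let $I$ be the set of kept $z$ with $|\hat f_{i_0}(z)|\ge2\Delta\sqrt\lambda/3$.
\State If $\textsc{Reach}(I,\phi\beta/\kappa)$ returns a probe, propose it with the signs of $\hat f_{i_0}$.
\EndIf
\State If there is a proposal, take a robust reading. Return the anchor if the reading has norm at least $\kappa-9$. Otherwise append it to the inner list.
\EndFor
\State Return nothing.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of MTL-CE}\label{sec:analysis}
We take $C$ so large that $\iota/100$ exceeds the binary logarithm of each polynomially bounded quantity below. In particular, every dyadic decomposition has at most $\iota/100$ classes. The constants in sample sizes are chosen so that each use of a subroutine fails with conditional probability at most $e^{-\iota}$. There are polynomially many uses, so all succeed with probability at least $1-\delta$. We leave these failure events implicit.

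\subsection{Preliminaries}\label{sec:prelim}
We use two published results on tabular RL and one standard fact.

\begin{prop}[{\cite[Theorem 1]{ucbzero}}]\label{prop:agnostic}
Fix $M$ reward functions with values in $[0,1]$. With probability $1-\delta'$, one can learn $\gamma$-optimal policies for all of them from $N=O(H^5SA\log(MSAHN/\delta')/\gamma^2)$ reward-free episodes.
\end{prop}

\begin{prop}[{\cite[Theorem 2]{mvp}}]\label{prop:first}
There is an online algorithm whose expected regret over $N$ episodes of one MDP with optimal value $v^\star$ is $O(\sqrt{SAH^2Nv^\star}\log^5(SAHN))$, for every $N\ge1$.
\end{prop}

\begin{prop}\label{prop:det}
Let the columns of $U$ lie in a subspace $\cU$, let $\eta>0$, and let $\Lambda=\eta I+UU^*$ on $\cU$. Call $u\in\cU$ \emph{novel} if $\ip u{\Lambda^{-1}u}>1$. Appending a column never decreases $\det\Lambda$, and appending a novel one at least doubles it. If $u$ is not novel, then $u=Uc+e$ with $|c|\le1$ and $\|e\|\le\sqrt\eta$.
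\end{prop}
\begin{proof}
Appending $u$ multiplies the determinant by $1+\ip u{\Lambda^{-1}u}$. For $c=U^*\Lambda^{-1}u$ and $e=\eta\Lambda^{-1}u$ we have $u=Uc+e$ and $|c|^2+\|e\|^2/\eta=\ip u{\Lambda^{-1}u}$.
\end{proof}

The next two lemmas use only reward-free episodes.

\begin{lemma}\label{lem:reach}
There are procedures $\textsc{Certify}(\pi,I,\beta)$ and $\textsc{Reach}(I,\beta)$ that return either nothing or a probe of mass $\beta/\iota$ on a subset of $I$. \textsc{Certify} uses $O(\iota|I|/\beta)$ episodes and returns a probe if $\mu^\pi(I)\ge\beta/4$. \textsc{Reach} uses $\tO(d/\beta)$ episodes and returns a probe if $v(I)\ge\beta$.
\end{lemma}
\begin{proof}
\textsc{Certify} runs $\pi$ and records the frequencies $\hat\mu$. Put $b=\beta/(16|I|)$. By Chernoff's bound, $\hat\mu(z)$ and $\mu^\pi(z)$ are within a factor of two whenever either is at least $b$. Split $\{z\in I:\hat\mu(z)\ge b\}$ into dyadic classes on which $2p\le\hat\mu<4p$. Each class $J$ gives a probe $(\pi,J,p)$. If one has mass at least $\beta/\iota$, lower its $p$ and return it. When $\mu^\pi(I)\ge\beta/4$, the pairs with $\mu^\pi(z)\ge2b$ have probability at least $\beta/8$. The classes then have total frequency at least $\beta/16$, so one of them qualifies.

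\textsc{Reach} runs $O(\iota)$ independent copies of the algorithm of Proposition~\ref{prop:first}, each for $\tO(d/\beta)$ episodes, with the indicator of $I$ at step $h$ as reward. If $v(I)\ge\beta$, the uniform mixture of the policies played by one copy has a value in $[0,v(I)]$ with mean at least $3v(I)/4$. By Hoeffding's inequality, the mixture $\pi$ over all copies has $\mu^\pi(I)\ge\beta/2$. Apply \textsc{Certify} to $\pi$.
\end{proof}

\begin{lemma}\label{lem:blocks}
For each level $\beta$, $\tO(dL/\epsilon^2)$ episodes yield a family $\cP_\beta$ of disjoint \emph{blocks} $B\subseteq Z$, with probes $(\pi_B,B,\beta/(\kappa|B|))$, such that:
\begin{enumerate}
\item the set $I$ of uncovered pairs has $v(I)<\beta$;
\item if $|F|\le L$, the part $F'$ of $F$ not covered by blocks of size at most $|F|$ has $v(F')<\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\beta'=\beta/\iota$. Prepend a simulated step at which the agent either enters the MDP or quits with reward $3\beta'/4$. Apply Proposition~\ref{prop:agnostic}, with accuracy $\beta'/12$, to the step-$h$ indicators of the at most $(d+1)^L$ sets $F$ with $|F|\le L$. Call $F$ \emph{heavy} if its policy enters with probability at least $1/2$. If $v(F)\ge\beta'$, the policy quits with probability at most $1/3$, so $F$ is heavy. If $F$ is heavy, its policy $\pi_F$ conditioned on entering has $\mu^{\pi_F}(F)\ge3\beta'/4-\beta'/6$.

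While the uncovered pairs contain a heavy set, take a smallest one $F$ and add the block returned by $\textsc{Certify}(\pi_F,F,\beta')$. Its mass is $\beta/\iota^2\ge\beta/\kappa$. There are at most $d$ such calls, each costing $\tO(L/\beta)$. For 2), consider the first time at which no uncovered heavy set has size at most $|F|$. All earlier blocks have size at most $|F|$, and the uncovered part of $F$ is not heavy.

Next add blocks returned by $\textsc{Reach}(I,\beta)$, where $I$ is the current uncovered set, until it returns nothing. This gives 1). Each such block has $v(B)\ge\beta'$, and so $|B|>L$. In setting (b) there are thus at most $d/L+1\le L+1$ calls. In setting (a) the first call returns nothing. Indeed, $v(I)$ is attained by a deterministic Markov policy, which is supported on at most $S=L$ pairs at step $h$, and hence $v(I)<\beta'$.
\end{proof}

We now show how to measure rewards without knowing $\mu^\pi$ exactly.

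\begin{lemma}\label{lem:measure}
Let $(\pi,J,p)$ be a probe, and let $\hR$ be a known matrix.
\begin{enumerate}
\item One can make independent \emph{calls}. A call on task $t$ returns $Y\in\bR^J$ with at most one nonzero entry, $\E Y_z=R(t,z)$ and $\E Y_z^2\le2/p$. A batch of $b$ calls costs $b$ labeled and $O(b+\iota/p)$ reward-free episodes.
\item Let $u$ be the signal in $R-\hR$ of an anchor on this probe. Then $n$ calls per task give a reading $u+\xi$, where the $\xi_t$ are independent and centered with variance at most $2$. A robust reading takes $O(\iota)$ readings.
\item Given $\tau\in\bR^T$ and $\zeta>0$, all $\ip\tau{R_z}$ with $z\in J$ can be estimated within $\zeta\|\tau\|$ from $O(\iota+\iota/(p\zeta^2))$ calls on uniformly random tasks.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Attach reward-free episodes of $\pi$ to the arrivals of a unit-rate Poisson process. The arrivals that visit the different pairs $z$ at step $h$ form independent Poisson processes. Their gaps are therefore independent exponential variables of rates $\mu^\pi(z)$. A call plays one labeled episode. If it visits $z\in J$ and sees reward $y$, it sets $Y_z$ to $y$ times the next unused gap of $z$. All other entries are zero. Then $\E Y_z=R(t,z)$ and $\E Y_z^2\le2/\mu^\pi(z)$. By Chernoff's bound a batch needs $O(b\mu^\pi(z)+\iota)$ gaps of $z$, and these arrive within $O(b+\iota/p)$ episodes.

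2) For a call on task $t$, the variable
\begin{equation}\label{eq:X}
X=\sqrt{np/|J|}\sum_{z\in J}x_z\big(Y_z-\hR(t,z)\big)
\end{equation}
has mean $u_t$ and variance at most $2n$. Average $n$ copies. Markov's inequality gives $\|\xi\|\le3$ with probability at least $7/9$, so a majority of $O(\iota)$ readings lie within $3$ of $u$. Any reading within $6$ of a majority of the readings then lies within $9$ of $u$.

3) For uniform $t$, the variable $\tau_tY_z$ has mean $\ip\tau{R_z}$ and second moment at most $2\|\tau\|^2/p$. Use the median of means.
\end{proof}

A signal may be carried by very few tasks. The following test handles this by trying every number of calls per task.

\begin{lemma}\label{lem:test}
Fix a probe $(\pi,B,p)$, an integer $j\ge1$ and $\omega>0$. Consider all anchors $(\pi,J,p,x)$ with $J\subseteq B$ and $|J|\le j$, and suppose their signals satisfy $\|u\|^2\le4n$. A procedure \textsc{Test} using $O(\iota^2jn\lceil\omega^{-2}+\omega^{-4}\rceil)$ calls rejects all those with $\|u\|\le\omega$ and accepts all those with $\|u\|_1\ge\kappa\omega$. The calls come in groups of at most $2n$, each on a uniformly random task.
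\end{lemma}
\begin{proof}
Let $q=\lceil\omega^{-2}+\omega^{-4}\rceil$. For each dyadic $y\in[1,n]$, draw $yq$ tasks with replacement. On each, form two independent averages of $n/y$ copies of \eqref{eq:X} and multiply them. Let $\hat V$ be the mean of these products, and let $V$ be the mean of $u_t^2$ over the drawn tasks. Given the tasks, $\hat V$ has mean $V$ and variance at most
\[
(4y^2+4yV)/(yq)\le4y\omega^4+4V\omega^2 .
\]
By Chebyshev's inequality, with probability at least $15/16$,
\begin{equation}\label{eq:V}
|\hat V-V|\le8\sqrt y\,\omega^2+8\omega\sqrt V\le V/2+40\sqrt y\,\omega^2 .
\end{equation}
Say that scale $y$ \emph{fires} if $\hat V>64\sqrt y\,\omega^2$. If $\|u\|\le\omega$, then $V\le16\omega^2$ with probability at least $15/16$. Each scale then fires with probability at most $1/8$.

Suppose $\|u\|_1\ge\kappa\omega$. For some $\rho\in(0,1]$, a fraction $\rho$ of the tasks have $|u_t|\ge10^3\omega/\rho$. Otherwise, summing the sorted entries would give $\|u\|_1\le10^3\omega(1+\ln T)<\kappa\omega$. Since $\|u\|^2\le4n$, we have $nq\rho\ge n\rho/\omega^2\ge64$. Let $y$ be the smaller of $n$ and the least dyadic number that is at least $64/\rho$. Then $yq\rho\ge64$ and $y\le128/\rho$. With probability at least $15/16$, these tasks make up at least a fraction $\rho/2$ of the draws. In that case $V\ge5\cdot10^5\omega^2/\rho>208\sqrt y\,\omega^2$. By \eqref{eq:V}, scale $y$ fires with probability at least $7/8$.

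Repeat $O(j\iota)$ times, and accept if some scale fires in a majority of the repetitions. The same calls serve all anchors, and a union bound covers the at most $(2d+1)^j$ of them.
\end{proof}

\subsection{Guarantees on the Reward Estimates}
We measure the error of $\hR$ under the worst policy for each task:
\[
\err(E)=\frac1T\sum_t\max_\pi\sum_z\mu^\pi(z)|E(t,z)|,\qquad E=R-\hR .
\]
The next three lemmas concern one run of \textsc{Find} with $\dim W\le r\iota$. The columns of $E$ then lie in $\cU=\operatorname{col}(R)+W$, with $\dim\cU\le\bar r$ and $\|E_z\|\le2$. Every signal therefore lies in $\cU$ and satisfies $\|u\|^2\le4n$.

We first show that a large error is witnessed by pieces of blocks that one policy visits together.

\begin{lemma}\label{lem:pieces}
Suppose $\err(E)>\epsilon_0$. Then there are an admissible $(\beta,s,j)$, a policy $\pi^\star$, signs $x_z$, and $g$ \emph{pieces} of size $j$, contained in distinct blocks of $\cP_\beta$ with sizes in $(s/2,s]$, such that:
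\begin{enumerate}
\item $g\theta D/d\ge1/(2\iota^2)$;
\item $\mu^{\pi^\star}(z)\ge\beta/(\iota^2gj)$ for every $z$ in a piece;
\item $\|\sum_{z\in J}x_zE_z\|_1\ge\kappa^2\Delta|J|$ for every subset $J$ of a piece.
\end{enumerate}
\end{lemma}
\begin{proof}
By Auerbach's lemma, $(\cU,\|\cdot\|_1)$ has a basis of unit vectors $b_i$ whose coordinate functionals $\chi_i$ have norm one. Since $|E(t,z)|\le\sum_i|b_i(t)||\chi_i(E_z)|$, some $\chi=\chi_i$ and some deterministic Markov policy $\pi^\star$ satisfy
\[
\sum_z\mu^{\pi^\star}(z)|\chi(E_z)|>\epsilon_0/\bar r .
\]
Note that $|\chi(E_z)|\le2$. Pairs with $\mu^{\pi^\star}(z)<\epsilon_0/(8\bar rd)$ or $|\chi(E_z)|<\epsilon_0/(4\bar r)$ contribute at most $\epsilon_0/(2\bar r)$. A dyadic decomposition of the remaining pairs gives a set $F$, of size $m\le S$, on which
\[
\mu^{\pi^\star}(z)\ge p^\star,\qquad|\chi(E_z)|\ge\Delta^\star,\qquad\text{with}\quad mp^\star\Delta^\star\ge4\epsilon_0/\kappa .
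\]
Choose a dyadic $\beta\in(mp^\star/4,mp^\star/2]$. Then $\beta\Delta^\star\ge\epsilon_0/\kappa$, so $\beta$ is a level. Moreover $\Delta^\star\ge\epsilon_0/(\kappa\sqrt\beta)\ge\kappa^2\Delta$ by the choice of $n$. With $x_z$ the sign of $\chi(E_z)$, the inequality in 3) holds for all $J\subseteq F$.

By Lemma~\ref{lem:blocks}, blocks of $\cP_\beta$ cover at least half of $F$. If $m\le L$, blocks of size at most $m$ already do so, and we use only those. Classify the blocks dyadically by their size and by their overlap with $F$. This gives $g$ blocks with sizes in $(s/2,s]$ and overlaps at least $j$, where $gj\ge m/\iota^2$. Take $j$ pairs of $F$ from each. Then 2) follows from $p^\star\ge\beta/m$.

If $m\le L$, then $s\le2m$. If $m>L$, we are in setting (b), and $mD/d\ge L^2\ge d$. In both cases $s\le2mD/d$, which gives 1).

It remains to check admissibility. The blocks are disjoint, so $g\le2d/s$ and $\theta\ge m/(2\iota^2d)$. Also $\theta\ge1/s$. Multiplying the two bounds gives $\theta^2\ge1/(4\iota^2D)$. If $m\le L$, the second bound gives $\theta\ge1/(2L)$. If $m>L$, the first gives $\theta\ge1/(2\iota^2L)$.
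\end{proof}

Let the columns of $U$ be the signals of the inner list. There are at most $\ell$ of them, each of norm at most $\kappa$. Define novelty as in Proposition~\ref{prop:det} with $\eta=\kappa^3/\sqrt T$. Since $T\ge\kappa^{10}D$, every admissible triple has $\theta>\eta$. The next lemma gives two ways to recognize a novel signal.

\begin{lemma}\label{lem:geometry}
In each round, with probability at least $0.96$ over the readings, the following hold for every admissible triple. We have $\|\tau_i\|\le\kappa^2$ and $\lambda_i\le\kappa^4$ for all $i$, and at most $\bar r$ indices are strong. Moreover, if $u\in\cU$ is not novel, then:
\begin{enumerate}
\item $|\ip{\tau_i}u|\le5\lambda_i$ for every strong $i$;
\item if $b\ge\sqrt\theta$ and $|\ip{\tau_i}u|\le b\sqrt{\lambda_i}$ for every strong $i$, then $\|u\|\le7\sqrt{\bar r}\,b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Sigma=U+\Xi$ and $\Sigma'=U+\Xi'$, and let $P$ be the orthogonal projection onto $\cU$. By Lemma~\ref{lem:measure},
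\[
\E\|\Xi\|_F^2\le2\ell,\qquad\E\|P\Xi\|_F^2=\E\|P\Xi'\|_F^2\le2\ell\bar r/T,\qquad\E\|\Xi^*\Xi'\|_F^2\le4\ell^2/T .
\]
With probability at least $0.96$, none of the four squared norms exceeds $100$ times its bound. Then $\|\Xi\|\le\kappa$, and the other three norms are at most $\kappa/\sqrt T$. Since $\|U\|\le\kappa^{3/2}$,
\[
\|\hG-U^*U\|\le(2\kappa^{5/2}+\kappa)/\sqrt T\le\eta .
\]
The first assertions follow, because $U^*U$ has rank at most $\bar r$ and $\theta>\eta$.

Write $u=Uc+e$ as in Proposition~\ref{prop:det}, so that $\|u\|\le\kappa^2$. For strong $i$,
\[
\ip{\tau_i}u=c_i^\top U^*Uc+\ip{Uc_i}e+\ip{P\Xi c_i}u .
\]
The first term is within $\eta$ of $\lambda_ic_i^\top c$. In absolute value, the second is at most $\sqrt{(\lambda_i+\eta)\eta}$ and the third is at most $\eta$. Hence
\[
|\ip{\tau_i}u-\lambda_ic_i^\top c|\le4\sqrt{\lambda_i\eta},
\]
which proves 1). Under the hypothesis of 2), it also gives $\lambda_i(c_i^\top c)^2\le25b^2$ for strong $i$. Therefore $\|Uc\|^2\le c^\top\hG c+\eta\le25\bar rb^2+\theta+\eta\le27\bar rb^2$. Since $\|e\|\le b$, this proves 2).
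\end{proof}

\begin{lemma}\label{lem:find}
Any anchor returned by \textsc{Find} is supported on covered pairs, and its signal has norm at least $\kappa/2$. If $\err(E)>\epsilon_0$, then \textsc{Find} returns an anchor.
\end{lemma}
\begin{proof}
Proposals lie inside blocks, and a returned signal has norm at least $\kappa-18$. This proves the first claim.

Suppose $\err(E)>\epsilon_0$, and fix the objects of Lemma~\ref{lem:pieces}. We show that each round proposes a novel signal with conditional probability at least $1/(\bar r\iota^3)$. Condition on readings that satisfy Lemma~\ref{lem:geometry}. Say that a strong index $i$ \emph{sees} $z$ if $|f_i(z)|\ge\Delta\sqrt{\lambda_i}$, and call $z$ \emph{unseen} if no strong index sees it.

\emph{Case 1: at least $g/2$ pieces contain $\lceil j/2\rceil$ unseen pairs.} Suppose the round draws $(\beta,s,j)$ and $i_0=0$. Either $\phi=1$ or $\phi g\ge\kappa/(2\iota^2)$, so the block of such a piece is kept with probability at least $0.9$. Every tested anchor satisfies
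\[
\omega^2/(2\kappa)\le np|J|\Delta^2\le\omega^2/\kappa .
\]
Unseen pairs are quiet. By part 3) of Lemma~\ref{lem:pieces}, some tested anchor therefore has $\|u\|_1\ge\kappa^2\omega/\sqrt{2\kappa}\ge\kappa\omega$, and a proposal is made.

Let $u$ now be the signal of the proposal. It was accepted, so $\|u\|>\omega$. Its pairs are quiet, so they satisfy $|f_i(z)|\le3\Delta\sqrt{\lambda_i}$ for all strong $i$. Hence $|\ip{\tau_i}u|\le(3\omega/\sqrt\kappa)\sqrt{\lambda_i}$. If $u$ were not novel, part 2) of Lemma~\ref{lem:geometry} would give $\|u\|\le21\omega\sqrt{\bar r/\kappa}<\omega$. So $u$ is novel.

\emph{Case 2: more than $g/2$ pieces contain more than $j/2$ seen pairs.} Then some strong $i\le\bar r$ sees at least $j/(2\bar r)$ pairs in each of at least $g/(2\bar r)$ pieces. Suppose the round draws $(\beta,s,j)$ and $i_0=i$. Again $\phi=1$ or $\phi g\ge\kappa/(2\iota^2)$. So at least $\phi g/(4\bar r)$ of these pieces are kept, with probability at least $0.9$. All kept pairs seen by $i$ belong to $I$, and part 2) of Lemma~\ref{lem:pieces} gives
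\[
v(I)\ge\frac{\phi g}{4\bar r}\cdot\frac j{2\bar r}\cdot\frac\beta{\iota^2gj}\ge\frac{\phi\beta}\kappa .
\]
Thus \textsc{Reach} returns a probe of mass at least $\phi\beta/\kappa^2$. With the proposed signs, every $z\in I$ has $x_zf_i(z)\ge\Delta\sqrt{\lambda_i}/3$. Since $\phi\ge\min\{1,\lambda_i\}\ge\lambda_i/\kappa^4$,
\[
\ip{\tau_i}u\ge\tfrac13\sqrt{np|J|}\,\Delta\sqrt{\lambda_i}\ge\tfrac13\kappa^3\sqrt{\phi\lambda_i}\ge\kappa\lambda_i/3 .
\]
By part 1) of Lemma~\ref{lem:geometry}, $u$ is novel.

In either case, too many pairs are kept with probability at most $0.01$. There are at most $(\bar r+1)(\iota/100)^3$ possible draws, so the claimed probability follows.

We always have $1\le\det(\Lambda/\eta)\le(1+\ell\kappa^2/\eta)^{\bar r}\le2^{\bar r\iota}$. Hence at most $\bar r\iota=2r\iota^2$ novel signals can be appended. On the other hand, $\ell/(\bar r\iota^3)=r\iota^3/2$. By Chernoff's bound, \textsc{Find} completes all $\ell$ rounds without returning with probability at most $e^{-\iota}$.
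\end{proof}

\begin{theorem}\label{thm:est}
Under Assumption~\ref{as:rank}, Stage 3 stops after at most $r\iota$ iterations, and its output satisfies $\err(R-\hR)\le\epsilon_0$.
\end{theorem}
\begin{proof}
Suppose the outer list has $k<r\iota$ anchors and \textsc{Find} returns another one, $(\pi,J,p,x)$. Let $u$ and $\bar u$ be its signals in $E$ and in $R$, and let $P_W$ be the orthogonal projection onto $W$. Since $\|P_WR_z\|\le1$, line~\ref{line:est} gives $\|\hR_z-P_WR_z\|^2\le k/(\kappa n\beta(z))$. By part 1) of Lemma~\ref{lem:blocks}, the pairs with $\beta(z)=\beta$ have probability at most $2\beta$ under every policy. By the Cauchy--Schwarz inequality,
\[
\|u-(I-P_W)\bar u\|^2\le np\sum_{z\in J}\|\hR_z-P_WR_z\|^2\le\frac k\kappa\sum_{z\in J}\frac{\mu^\pi(z)}{\beta(z)}\le\frac{k\iota}\kappa\le1 .
\]

Apply Proposition~\ref{prop:det} in $\operatorname{col}(R)$, with $\eta=1$, to the signals in $R$ of the outer list. Each of them is within $9$ of $W$. If $\bar u$ were not novel, it would be within $9\sqrt k+1$ of $W$. This would give $\|u\|\le9\sqrt k+2<\kappa/2$, contrary to Lemma~\ref{lem:find}.

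So every appended anchor at least doubles the determinant. Signals in $R$ have norm at most $\sqrt n$, and hence a list of length $k$ satisfies $2^k\le(1+kn)^r$. This fails at $k=r\iota$. Thus \textsc{Find} returns nothing within $r\iota$ iterations, and Lemma~\ref{lem:find} gives the error bound.
\end{proof}

\subsection{Sample Complexity}
In the following statement, $T$ is the original number of tasks.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:rank}, MTL-CE achieves $\Gap\le\epsilon$ with probability at least $1-\delta$. Its budgets in the two settings are
\begin{align*}
\text{(a)}\quad K&=\tO\Big(\frac{1+SA/T}{\epsilon^2}\Big),& N&=\tO\Big(\frac{T+S^2A}{\epsilon^2}\Big);\\
\text{(b)}\quad K&=\tO\Big(\frac{1+(SA)^{3/2}/T}{\epsilon^2}\Big),& N&=\tO\Big(\frac{T+(SA)^{3/2}}{\epsilon^2}\Big).
\end{align*}
\end{theorem}
\begin{proof}
Clipping does not increase $\err$. Comparing true and estimated values for the optimal and the returned policy of each task gives
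\[
\Gap\le2\sum_h\err(R_h-\hR_h)+\epsilon/3\le\epsilon .
\]

We count episodes in terms of the number of copies, $T'=\tO(T+D)$. There are $\tO(1)$ iterations, rounds and readings. Line~\ref{line:est} of Algorithm~\ref{alg:main} takes $\tO(n|B|)$ calls per block, and $\tO(nd)$ in all. In a round of \textsc{Find}, the estimates $\hat f_i$ take $\tO(1+ns/\lambda)$ calls per kept block, by Lemma~\ref{lem:measure} with $\zeta=\Delta\sqrt\lambda/(3\kappa^2)$. In a seed step, \textsc{Test} takes $\tO(jn/\theta^2)=\tO(ns/\lambda)$ calls per kept block. At most $200\phi d/s\le200\kappa\lambda D/s$ blocks are kept, so these steps take $\tO(nD)$ calls.

Apart from readings, calls are assigned to uniformly random copies in groups of at most $2n$. Since $T'\ge D$, Freedman's inequality shows that each copy receives $\tO(n)$ labeled episodes. Each original task has $\tO(1+D/T)$ copies, which gives $K$.

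Stages 1, 2 and 4 use $\tO(dL/\epsilon^2)$ reward-free episodes. In a growth step $\phi\ge\theta\ge1/(\kappa L)$. Hence \textsc{Reach} costs $\tO(dL/\epsilon)$, and its probe has $1/p=\tO(dL/\epsilon)$. The values $1/p$ of all blocks sum to $\tO(d/\epsilon)$. By Lemma~\ref{lem:measure}, the calls need $\tO(nT'+dL/\epsilon)$ further reward-free episodes. Thus $N=\tO((T+dL)/\epsilon^2)$. On the failure event, we stop when the budget is exhausted.
\end{proof}

\begin{remark}
The per-task rate in (a) is optimal even with known transitions. Identical tasks at the leaves of a deterministic tree form an $SA$-armed bandit, so $TK=\Omega(SA/\epsilon^2)$ \cite{mannor}. Two-armed tasks with independently chosen best arms have rank two and force $K=\Omega(1/\epsilon^2)$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Symbols introduced in this section are unrelated to those of Sections~\ref{sec:alg} and~\ref{sec:analysis}. Throughout, $S$ is a sufficiently large power of two and $A$ is even.

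\subsection{Preliminaries}
Rewards occur only at the last step, where the actions are grouped into couples $\{+,-\}$. An \emph{item} is a state together with a couple. Given a set $F$ of items, draw independent uniform signs $w_t$ for the tasks and $b_z$ for $z\in F$. Action $\pm$ of item $z$ gives task $t$ a Bernoulli reward, with mean $(1\pm w_tb_z)/2$ if $z\in F$ and mean $1/2$ otherwise. The reward matrix has rank at most two.

A \emph{coin run} is a run of the learner in which all last-step rewards are replaced by fair coins. The \emph{visit graph} of a run is the bipartite multigraph with one edge $(t,z)$ for each labeled episode of task $t$ that ends in $z\in F$. Two parallel edges count as a cycle.

\begin{lemma}\label{lem:forest}
For fixed transitions and fixed $F$, the true run and the coin run can be coupled to agree until the visit graph acquires a cycle.
\end{lemma}
\begin{proof}
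Given the history, the signs are uniform subject to the observed products $w_tb_z$. Suppose a new edge $(t,z)$ joins two components. Flipping all signs in one of them preserves the observations and flips $w_tb_z$. So the new reward is a fair coin.
\end{proof}

In our constructions, each episode starts in a known deterministic tree and passes through exactly one of $M$ \emph{roots}. There is a null model, which we run with coin rewards, and a planted model for each root $i$. In planted model $i$ every task has optimal value $1$, and episodes through any other root have expected reward at most $3/4$. The \emph{$i$-stopped} run ends when the learner selects root $i$ for the $(Q+1)$-th time.

\begin{lemma}\label{lem:roots}
Suppose the $i$-stopped runs in the null model and in planted model $i$ can be coupled to differ with probability at most $\gamma_i$. Then, on some instance,
\[
\Pr(\Gap\le1/8)\le\frac N{M(Q+1)}+\frac2M+\frac1M\sum_i\gamma_i .
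\]
\end{lemma}
\begin{proof}
Say that a run \emph{flags} $i$ if it selects $i$ more than $Q$ times, or if its output policies select $i$ with average probability at least $1/2$. This event is determined by the $i$-stopped run. In planted model $i$ it is implied by $\Gap\le1/8$. A null run flags at most $N/(Q+1)+2$ roots. Average over $i$ and over the randomness of the planted models.
\end{proof}

\subsection{Necessity of a Quadratic Reward-Free Stage}
The construction below has one root from which a policy can concentrate. Limited independence of random polynomials makes this root look like all the others until it has been sampled almost $S$ times.

\begin{theorem}\label{thm:quad}
For every $\alpha\in(0,1)$ there is $\alpha'>0$ such that the following holds for all large $S$ and all even $A$. If a learner has a budget satisfying
\[
TK^2\le S^{1+\alpha'}A\qquad\text{and}\qquad N\le S^{2-\alpha}A,
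\]
then on some instance with $r=2$ and $H=O(\log S)$ it has $\Gap>1/8$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Let $k=\lceil8/\alpha\rceil$ and $\alpha'=1/(2k^2)$. Let $q$ be the power of two in $[S^{1/k^2},2S^{1/k^2})$, and put $m=S/q^{k+1}$ and $Q=\lfloor S^{1-4/k}\rfloor$. For large $S$ we have $m\ge S^{1-2/k}$, and
\begin{equation}\label{eq:params}
Qq^k\le m,\qquad Q^{k+1}/m^k=o(1),\qquad N/(SAQ)=o(1).
\end{equation}

\emph{Construction.} A binary tree leads to any of $S$ states, and the $M=SA$ pairs at that step are the roots. Root $i$ has a polynomial $g_{ic}$ over $\mathbb F_q$ for each \emph{cell} $c\in[m]$. It leads to the state $(c,x,g_{ic}(x))$, with $(c,x)$ uniform in $[m]\times\mathbb F_q$.

From $(c,x,y)$, binary decisions select any polynomial $f$ of degree less than $k$ with $f(x)=y$, and lead to the state $(c,f)$. Further binary decisions select $e\in\mathbb F_q$ and lead to the last-step state $(c,f,e)$. Surplus actions duplicate others. Every step has at most $mq^{k+1}=S$ states, and $H=O(\log S)$.

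In the null model, the $g_{ic}$ are independent uniform monic polynomials of degree $k$. In planted model $i$, the polynomials of root $i$ are replaced by independent uniform $f_c$ of degree less than $k$. The set $F$ has one item per cell: the state $(c,f_c,e_c)$, with uniform $e_c$, and a uniform couple.

From the planted root, $F$ can always be reached, so the optimal value is $1$. A monic polynomial of degree $k$ agrees with any $f$ of lower degree in at most $k$ points. From a root with monic polynomials, any given item is therefore reached with probability at most
\[
\nu=k/(qm),
\]
whatever the learner does. In particular, $F$ is reached with probability at most $k/q\le1/2$, so the expected reward is at most $3/4$.

\emph{Coupling the transitions.} Fix $i$. Draw all null polynomials, and a tape holding the values $(c,x)$ for the first $Q$ visits to root $i$. Call a cell \emph{exposed} if it occurs on the tape. Except with probability $Q^{k+1}/m^k$, no cell occurs more than $k$ times. Assume this. For each exposed $c$, use the tape to choose a $k$-element set $X_c\subseteq\mathbb F_q$ that contains the values $x$ recorded for $c$, and put
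\[
f_c(X)=g_{ic}(X)-\prod_{x\in X_c}(X-x).
\]
Draw the other $f_c$, all $e_c$ and all couples independently. Given the tape, the $f_c$ are independent and uniform, as the planted model requires. They agree with the $g_{ic}$ on the tape. So the $i$-stopped coin runs in the two models can be taken to be identical. By Lemma~\ref{lem:forest}, it remains to bound the probability that this null run creates a cycle in $F$.

Condition on the tape, the null polynomials and the null run. The cells of $F$ remain independent, and an item $z$ lies in $F$ with probability at most
\[
\varrho_z=\begin{cases}\varrho:=2/(q^{k+1}A)&\text{if its cell is not exposed},\\ q^k\varrho&\text{if its cell is exposed.}\end{cases}
\]
Each cell contains one item of $F$. So any distinct items all lie in $F$ with probability at most the product of their $\varrho_z$.

\emph{Labeled visits to root $i$.} The law of the null run does not depend on $i$. Averaged over $i$, it makes at most $TK/(SA)$ labeled visits to $i$ in expectation. The average probability that one of them ends in $F$ is at most $q^k\varrho\,TK/(SA)\le S^{\alpha'}/q=o(1)$.

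\emph{Cycles among the other visits.} Index the labeled episodes by slots in $[T]\times[K]$. A cycle of length $2l$ uses two distinct slots from each of $l$ distinct tasks. These slots are matched into $l$ pairs, each ending in a common item. There are at most $(TK^2)^l$ such patterns.

Fix a pattern. To the earlier slot of each matched pair, assign the factor $\varrho_z$, where $z$ is its item. To the later slot, assign the indicator that it ends in the same item. Assign $0$ to a slot that is unused or passes through root $i$. The probability that the pattern is a cycle avoiding root $i$ is at most the expected product of these factors.

Given the past, the tape and the null polynomials, an episode through another root has a uniform cell. By \eqref{eq:params}, the factor of an earlier slot has conditional mean at most $\varrho+q^k\varrho\,Q/m\le2\varrho$. The factor of a later slot has conditional mean at most $\nu$. After each factor is divided by its bound, the running product is a nonnegative supermartingale. The expected product is therefore at most $(2\varrho\nu)^l$, in whatever order the learner uses the slots. Finally,
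\[
\rho:=2TK^2\varrho\nu=\frac{4kTK^2}{qSA}\le4kS^{-\alpha'} .
\]
So such a cycle occurs with probability at most $\sum_{l\ge1}\rho^l=o(1)$.

Altogether $\frac1M\sum_i\gamma_i=o(1)$. Lemma~\ref{lem:roots} and \eqref{eq:params} finish the proof.
\end{proof}

\begin{remark}
Take $T=SA$, $r=2$, logarithmic horizon and $\epsilon=1/8$. Theorem~\ref{thm:main}(a) gives polylogarithmic $K$ with $N=\tO(S^2A)$. Theorem~\ref{thm:quad} shows that any $K=S^{o(1)}$ forces $N\ge S^{2-o(1)}A$, so nearly all episodes must be reward-free.

Three features cause the difficulty together, and removing any one makes these instances solvable with $\tO(T+SA)$ episodes. If the transitions are known, the reward-free episodes of Theorem~\ref{thm:main}(a) can be simulated. If the rewards are known, Proposition~\ref{prop:agnostic} applies. If there is no per-task limit, one can solve a single task and then test for each other task whether to flip the last action.
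\end{remark}

\subsection{The Number of Tasks}
A simpler construction gives an explicit exponent when there is no separate supply of reward-free episodes.

\begin{theorem}\label{thm:tasks}
Let $A=2$, $T\ge S$, $K\ge1$ and $N\ge TK$. Suppose a learner with budget $(K,N)$ achieves $\Gap\le1/8$ with probability at least $1/2$ on every instance with $r=2$ and $H=\log_2S+2$. Then, for an absolute constant $c>0$,
\[
NK\sqrt T\ge cS^2/\sqrt{\log S}.
\]
In particular, $N=TK$ requires $K=\Omega(S\,T^{-3/4}\log^{-1/4}S)$.
\end{theorem}
\begin{proof}
Put $m=\lfloor e^{-8}S^2/(TK^2)\rfloor\le S/2$. If $m=0$, the claim follows from $N\ge S$. Otherwise let $k=\lceil\ln S\rceil$, $Q=\lfloor\sqrt{m/(100k)}\rfloor$ and $\rho=TK^2m/S^2\le e^{-8}$.

The roots are the $S$ leaves of a binary tree, and the items are the $S$ last-step states. In the null model every root leads to a uniform item. In planted model $i$, the set $F$ is a uniform $m$-subset, and root $i$ instead leads to a uniform element of $F$. In either model, the first $Q$ outcomes of root $i$ form a uniform tuple when conditioned to be distinct. The two $i$-stopped coin runs can thus be coupled to differ with probability at most $Q^2/m$.

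We bound the probability of a cycle in the planted coin run. For each task, draw in advance $K$ uniform items for its labeled episodes through other roots. Let $\Gamma$ be the visit graph formed by all these draws. Counting patterns as before, $\Gamma$ has a cycle with probability at most $\sum_{l\ge1}\rho^l$.

A component of $\Gamma$ with at least $k$ items contains a tree on exactly $k$ items and $l$ tasks, for some $1\le l<k$. The complete bipartite graph on these vertices has $k^{l-1}l^{k-1}$ spanning trees. So the expected number of such trees is at most
\[
\binom mk\binom Tl k^{l-1}l^{k-1}\Big(\frac KS\Big)^{k+l-1}\le e^{2k}m\rho^l\Big(\frac{mK}S\Big)^{k-1-l}\le e^{2k}m\rho^{k/2}\le\frac1S .
\]
Here we used $(mK/S)^2=\rho m/T\le\rho$. Except with probability $k/S$, every component therefore has fewer than $k$ items.

Now add the edges from labeled visits to root $i$ one at a time. Before each visit, the component of its task is a union of at most $Q$ components of $\Gamma$. The new item is uniform in $F$, independently of $\Gamma$ and the past. These visits thus close a cycle with probability at most $kQ^2/m$. By Lemma~\ref{lem:forest},
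\[
\gamma_i\le Q^2/m+\rho/(1-\rho)+k/S+kQ^2/m\le0.1 .
\]
Lemma~\ref{lem:roots} gives $N\ge S(Q+1)/4\ge(S/40)\sqrt{m/k}$. The claim follows because $m\ge e^{-8}S^2/(2TK^2)$.
\end{proof}

\begin{remark}
The reward-free episodes of Theorem~\ref{thm:main}(b) can be spread evenly over the tasks. For $A=2$, constant rank and accuracy, and logarithmic horizon, the number of tasks needed for a polylogarithmic total cost per task is therefore between $S^{4/3}$ and $S^{3/2}$, up to logarithms.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conc}
Low rank alone allows $T$ tasks with shared dynamics to be learned, on average, from $\tO((1+SA/T)/\epsilon^2)$ labeled episodes each. Reaching this rate at $T=SA$ requires $S^{2-o(1)}A$ episodes of exploration, and $\tO(S^2A/\epsilon^2)$ suffice. The expensive first stage of earlier methods therefore cannot be removed when rewards are noisy and each task gives little feedback. Our lower bounds use noise and make no claim about deterministic rewards.

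Three questions remain open. We have not determined the exponent between $4/3$ and $3/2$ for the number of tasks. We do not know which budgets are attainable in polynomial time, since the block construction and the seed step search over exponentially many sets. The optimal dependence on $r$ and $H$ is also unknown.

\begin{thebibliography}{99}
\bibitem{nagaraj} D.~Nagaraj, S.~Kowshik, N.~Agarwal, P.~Netrapalli, and P.~Jain, ``Multi-user reinforcement learning with low rank rewards,'' in \emph{ICML}, 2023.
\bibitem{guo} Y.~Guo and S.~Moothedath, ``Provable multi-task reinforcement learning: A representation learning framework with low rank rewards,'' arXiv:2604.03891, 2026.
\bibitem{jin} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu, ``Reward-free exploration for reinforcement learning,'' in \emph{ICML}, 2020.
\bibitem{hu} J.~Hu, X.~Chen, C.~Jin, L.~Li, and L.~Wang, ``Near-optimal representation learning for linear bandits and linear RL,'' in \emph{ICML}, 2021.
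\bibitem{ucbzero} X.~Zhang, Y.~Ma, and A.~Singla, ``Task-agnostic exploration in reinforcement learning,'' in \emph{NeurIPS}, 2020.
\bibitem{chenzhang} Z.~Chen and Z.~Zhang, ``Optimal multi-reward reinforcement learning,'' arXiv:2609.36486, 2026.
\bibitem{agarwal} A.~Agarwal, Y.~Song, W.~Sun, K.~Wang, M.~Wang, and X.~Zhang, ``Provable benefits of representational transfer in reinforcement learning,'' in \emph{COLT}, 2023.
\bibitem{jia} Z.~Jia, G.~Li, A.~Rakhlin, A.~Sekhari, and N.~Srebro, ``When is agnostic reinforcement learning statistically tractable?'' in \emph{NeurIPS}, 2023.
\bibitem{ks} A.~Krishnamurthy and A.~Singh, ``Low-rank matrix and tensor completion via adaptive sampling,'' in \emph{NeurIPS}, 2013.
\bibitem{kelner} J.~Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian, ``Matrix completion in almost-verification time,'' in \emph{FOCS}, 2023.
\bibitem{gonen} A.~Gonen, D.~Rosenbaum, Y.~Eldar, and S.~Shalev-Shwartz, ``Subspace learning with partial information,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
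\bibitem{saad} A.~Saad-Falcon, B.~Ancelin, and J.~Romberg, ``Global convergence of adaptive sensing for principal eigenvector estimation,'' arXiv:2505.10882, 2025.
\bibitem{berthet} Q.~Berthet and P.~Rigollet, ``Optimal detection of sparse principal components in high dimension,'' \emph{Ann. Statist.}, vol.~41, 2013.
\bibitem{hardt} M.~Hardt and E.~Price, ``The noisy power method: A meta algorithm with applications,'' in \emph{NeurIPS}, 2014.
\bibitem{neu} G.~Neu and G.~Bart\'ok, ``An efficient algorithm for learning with semi-bandit feedback,'' in \emph{ALT}, 2013.
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{mvp} Z.~Zhang, Y.~Chen, J.~D.~Lee, and S.~S.~Du, ``Settling the sample complexity of online reinforcement learning,'' in \emph{COLT}, 2024. Full version: arXiv:2307.13586, revised April 2025.
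\bibitem{mannor} S.~Mannor and J.~N.~Tsitsiklis, ``The sample complexity of exploration in the multi-armed bandit problem,'' \emph{J. Mach. Learn. Res.}, vol.~5, 2004.
\end{thebibliography}
\end{document}
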